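\documentclass{article}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\alg}{\textup{\textsc{Alg}}}
\newcommand{\opt}{\textup{\textsc{Opt}}}
\newcommand{\E}{\mathbb{E}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{Lower Bounds for Scheduling Light-trails On-line\\ on WDM Rings and Meshes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study on-line scheduling on light-trails. Transmissions with fractional
bandwidth requirements arrive and depart, they cannot be moved once
scheduled, and the number of wavelengths is to be minimized. Pal and Ranade
showed that the best competitive ratio on an $n$ node linear array or ring
is $\Theta(\log n)$, and proposed studying light-trails that may grow and
shrink. We give lower bounds that hold even with this freedom, and even for
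randomized algorithms that may split transmissions. On the array the lower
bound is $\log_2 n-1.45$. This fixes the ratio of the splittable problem up
to an additive constant, since $\lceil\log_2 n\rceil$ is achievable. A
similar result holds on rings with prescribed shortest routes. We then show
that logarithmic ratios do not extend to meshes or trees. Every algorithm has
ratio $\Omega(n^{1/4})$ on the $\sqrt n\times\sqrt n$ mesh, and
$\Omega(n^2)$ on the complete binary tree. The exponent $1/4$ is optimal when
an additive term is allowed: for each fixed $\varepsilon>0$ we give a
deterministic algorithm for the mesh that uses $O(n^{1/4+\varepsilon})$ times
the optimal number of wavelengths, plus a term polynomial in $n$.
\end{abstract}

\section{Introduction}

A light-trail~\cite{CG} is a path in an optical network on which one
wavelength is operated as a shared bus. Any two of its nodes can use it to
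communicate, but all such transmissions draw on the same unit of bandwidth.
Light-trails with no common link can use the same wavelength. A scheduler
thus has to choose between long light-trails, which serve many pairs of
nodes, and short ones, of which many fit on a wavelength.

Pal and Ranade~\cite{PR} considered this choice for transmissions that arrive
and depart on-line and are never moved. For $n$ node linear arrays and rings
they gave an $O(\log n)$-competitive algorithm, and a lower bound of about
$\frac14\log n$ for deterministic algorithms. (We write $\log$ for $\log_2$.)
In their model a light-trail is fixed as long as it carries traffic. They
suggested extending the model so that light-trails can grow and shrink. In
this paper we ask how much can be gained from such freedom, and whether the
logarithmic ratio carries over to other networks.

Our lower bounds come from a single principle. An adversary can make any
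algorithm build a set of light-trails that has enough capacity for
\emph{all} conflict-free traffic patterns, although it presents only one
pattern at a time. It does so by leaving behind transmissions of very small
bandwidth. On an array or a mesh, these cost the off-line algorithm just one
extra wavelength. Proving a lower bound then becomes a static covering
problem. The principle applies to randomized algorithms that split
transmissions and that grow, shrink, cut and join light-trails at no cost.

On the array we obtain the lower bound $\log n-1.45$. A known halving scheme,
which never modifies a light-trail, is $\lceil\log n\rceil$-competitive for
splittable transmissions. For these, randomization and reconfiguration
together can therefore improve the ratio by less than an additive $2.45$. On
a pair of oppositely directed rings the lower bound is $\log n-3$. For
splittable transmissions with prescribed shortest routes, this too is tight
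up to an additive constant.

Our main result concerns the $\sqrt n\times\sqrt n$ mesh. Here every
algorithm can be made to use $\Omega(n^{1/4})$ wavelengths on traffic that
needs only two, and a gap of this order persists under arbitrarily heavy
traffic. The same argument gives a lower bound polynomial in the treewidth
for every network of bounded degree. On the complete binary tree the bound is
$\Omega(n^2)$.

Finally, we show that $1/4$ is the right exponent for the mesh. For any fixed
$\varepsilon>0$, we give a deterministic algorithm that uses
$O(n^{1/4+\varepsilon})\cdot\opt+n^{O(1)}$ wavelengths, where $\opt$ is the
off-line optimum. It neither splits transmissions nor modifies light-trails.
The additive term is large, and its degree depends on $\varepsilon$. The
purpose of the algorithm is to match the lower bound, which holds whatever
additive term is allowed.

Section~\ref{sec:prev} reviews earlier work. Section~\ref{sec:model} defines
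the model and gives the reduction to a static problem.
Sections~\ref{sec:array} and~\ref{sec:mesh} contain the lower bounds, and
Section~\ref{sec:alg} the algorithm for meshes.

\section{Previous Work}
\label{sec:prev}

Light-trails were introduced by Chlamtac and Gumaste~\cite{CG}. Mesh
implementations and tree-shaped variants followed, and were studied mostly
through integer programs and simulation; see the review in~\cite{PR}. The
on-line bounds of~\cite{PR} are the closest to ours. Diwan, Pal and
Ranade~\cite{DPR} later recast the stationary problem as a coloring problem
in which every monochromatic component has bounded weight. These components
also play a part in our proofs.

More is known about \emph{lightpaths}, where each transmission takes a whole
wavelength along its route. Gerstel, Sasaki, Kutten and
Ramaswami~\cite{GSKR} considered arrivals and departures with congestion at
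most $c$. On rings they showed that $\frac12c\log n$ wavelengths are
necessary and $c\log n+c$ are sufficient. On trees they showed that
$O(c\log n)$ are sufficient. For lightpaths that never depart, Bartal and
Leonardi~\cite{BL} showed that the competitive ratio on meshes is
$\Theta(\log n)$. We know of no earlier competitive analysis of light-trails
on meshes or trees.

Our mesh algorithm solves an on-line assignment problem with departures.
Problems of this kind arise in wide-sense nonblocking networks, where
Feldman, Friedman and Pippenger~\cite{FFP} solved them using expansion. We
borrow from this area the idea of keeping new requests away from
neighborhoods that are filling up; see also~\cite{ALM,DN}.

\subsection{Remarks}

Holding a resource open with a few small leftover items is a classical
device. It is used in dynamic bin packing~\cite{CGJ} and in the lower bound
of~\cite{PR}, which visits each length scale once. Our adversary instead
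returns to the same patterns for as long as the algorithm has not provided
for them. This depends on small bandwidth requirements, so it does not close
the factor $2$ gap for lightpaths in~\cite{GSKR}.

\section{The On-line Problem}
\label{sec:model}

The network is a connected graph $G$ with $n\ge2$ nodes and $m$ links. It is
undirected except when we discuss rings. A \emph{light-trail} is a simple
path with at least one link, together with a wavelength. Light-trails on the
same wavelength may share nodes but not links. A set of light-trails obeying
this rule is a \emph{configuration}. A light-trail \emph{covers} a pair of
nodes if it contains both.

A transmission has two distinct ends and a bandwidth requirement in $(0,1]$,
called its \emph{height}. On arrival it is assigned to a light-trail covering
its ends. The part of the light-trail between the ends is its \emph{route}.
The \emph{load} of a light-trail is the total height of its active
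transmissions, and must not exceed $1$. In the \emph{splittable} problem a
transmission may first be divided into finitely many pieces with the same
ends, which are assigned separately. Departure times are not announced.

We call an algorithm \emph{rigid} if it never changes a non-empty
light-trail. This is the model of~\cite{PR}. An \emph{elastic} algorithm may
replace its configuration by any other at any time. The only conditions are
that every active piece keeps its wavelength and route, that this route lies
within one light-trail on that wavelength, and that loads remain at most $1$.

The cost of an algorithm is the largest number of wavelengths that carry
traffic at one time. We write $\alg$ for the on-line cost and $\opt$ for the
optimal off-line cost. An algorithm is \emph{$\alpha$-competitive} on $G$ if
$\E[\alg]\le\alpha\cdot\opt+\beta$ for every fixed sequence, where $\beta$
may depend on $G$ but not on the sequence.

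All our lower bounds allow the on-line algorithm to be elastic and randomized
and to split transmissions. The off-line schedules in their proofs are rigid
and do not split. The lower bounds therefore hold in each variant of the
problem.

\subsection{Universal Configurations}

A \emph{pattern} is a set $P$ of pairs of nodes that can be joined by
link-disjoint paths. Let $c$ be a positive integer. A configuration is
\emph{$c$-universal} if, for every pattern $P$, at least $c|P|$ of its
light-trails cover some pair of $P$. Let $U_c$ be the least number of
wavelengths in such a configuration. Giving $c$ wavelengths to each pair
shows that $U_c\le cn^2$.

Let $d$ be the least number of wavelengths in a configuration that covers
every pair. Then $d\le n^2$. If $G$ has a Hamiltonian path, as arrays and
meshes do, then $d=1$.

\begin{theorem}
\label{thm:universal}
For every $c$ and every deterministic on-line algorithm, there is a sequence
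of transmissions of equal height with $\opt\le c+d$ and $\alg\ge U_c$. For a
randomized algorithm and any $\eta>0$, there is such a sequence on which
$\alg\ge U_c$ with probability at least $1-\eta$. Consequently, every on-line
algorithm has competitive ratio at least $\limsup_{c\to\infty}U_c/c$.
\end{theorem}

\begin{proof}
Let $g=2mU_c$. All transmissions have height $1/g$. The sequence has at most
$g$ rounds. In each round the adversary picks a pattern $P$, and $cg$
transmissions arrive for each pair of $P$. Then all transmissions of the
round depart except one, the \emph{survivor}. The survivors depart after the
last round.

Any such sequence has $\opt\le c+d$. The survivors have total height at most
$1$, so they fit in a fixed configuration that covers every pair. The other
transmissions of a round fit on $c$ further wavelengths, each configured with
the link-disjoint paths of $P$. These wavelengths are empty again when the
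round ends.

Suppose a deterministic algorithm uses fewer than $U_c$ wavelengths on all
these sequences. At the start of a round, consider the routes of the pieces
of the survivors. Call two routes adjacent if they have the same wavelength
and share a link. Call the union of a connected component of routes a
\emph{core}. Adjacent routes must always belong to the same light-trail.
Hence each core is a path, and it stays within a single light-trail however
the algorithm reconfigures.

Cores on the same wavelength are link-disjoint. So the cores form a
configuration with fewer than $U_c$ wavelengths, and there is a pattern $P$
such that fewer than $c|P|$ cores cover a pair of $P$. The adversary uses
this pattern. Consider the moment when all transmissions of the round have
arrived. Their total height is $c|P|$. The new pieces routed inside a given
core, on its wavelength, share a light-trail and so have total height at most
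$1$. There are no such pieces unless the core covers a pair of $P$. Hence
some new piece is not routed inside any core on its wavelength. The adversary
makes the transmission of that piece the survivor.

Let $\Phi$ be the sum of $2\ell-1$ over all cores, where $\ell$ is the number
of links in the core. Suppose we add a route which shares links with $j$
cores on its wavelength and has $e$ links outside them. Then $\Phi$ changes
by $2e+j-1$. This is $0$ if the route lies inside a core, that is, if $j=1$
and $e=0$. In all other cases it is at least $1$. Thus every round increases
$\Phi$ by at least $1$, and $\Phi\ge g$ after $g$ rounds. But each wavelength
contributes less than $2m$, so $\Phi<g$. This contradiction proves the first
claim.

Now let $\Sigma$ be the finite set of all sequences of the above form. The
argument applies from any state of the algorithm with no active
transmissions. Concatenate $T$ independent, uniformly random members of
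$\Sigma$. The result still has $\opt\le c+d$. For any fixed outcome of the
algorithm's coins, each member forces $U_c$ wavelengths with probability at
least $1/|\Sigma|$, whatever came before it. So $\alg<U_c$ with probability
at most $(1-1/|\Sigma|)^T$, which is at most $\eta$ for large $T$. By
averaging, the same bound holds for some fixed concatenation.

It follows that an $\alpha$-competitive algorithm satisfies
$U_c\le\alpha(c+d)+\beta$ for all $c$. This gives the last claim.
\end{proof}

The same proof works in a directed network. There pairs are ordered, and a
light-trail covers a pair if it leads from the source to the destination.

\section{Lower Bound on Arrays and Rings -- $\log n-O(1)$}
\label{sec:array}

Number the nodes of the array $0,\ldots,n-1$. We test a universal
configuration against evenly spaced patterns, with every real spacing and
every offset.

\begin{lemma}
\label{lem:array}
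On the linear array, $U_c\ge c\,(\log n-\log e)$.
\end{lemma}

\begin{proof}
For a real number $s\in[1,n]$, choose $\theta$ uniformly from $[0,s)$. Take
the points $\theta,\theta+s,\theta+2s,\ldots$ that lie in $[0,n)$, and mark
the nodes obtained by rounding them down. These nodes are distinct because
$s\ge1$, and there is at least one of them. The pairs of consecutive marked
nodes form a pattern $P_s$ with $\E|P_s|=n/s-1$.

Consider a light-trail with nodes $u,\ldots,u+\nu-1$, where $\nu\ge2$. It
covers a pair of $P_s$ exactly when $[u,u+\nu)$ contains at least two of the
points. The probability of this is $1$ for $s\le\nu/2$, is $\nu/s-1$ for
$\nu/2\le s\le\nu$, and is $0$ for $s\ge\nu$. Its integral over $s\in[1,n]$
is
\begin{equation}
\label{eq:trail}
\Bigl(\frac\nu2-1\Bigr)+\int_{\nu/2}^{\nu}\Bigl(\frac\nu s-1\Bigr)ds
=\nu\ln2-1\le(\nu-1)\ln2 .
\end{equation}
Thus a light-trail contributes at most $\ln2$ per link. The light-trails of a
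configuration with $w$ wavelengths have at most $w(n-1)$ links in all. If it
is $c$-universal, then
\[
w(n-1)\ln2\ \ge\ c\int_1^n\Bigl(\frac ns-1\Bigr)ds
=c\,(n\ln n-n+1)\ \ge\ c\,(n-1)(\ln n-1).
\]
Dividing by $(n-1)\ln 2$ gives the lemma.
\end{proof}

\begin{theorem}
\label{thm:array}
On the linear array every on-line algorithm has competitive ratio at least
$\log n-1.45$. For the splittable problem there is a rigid deterministic
algorithm with $\alg\le\lceil\log n\rceil\cdot\opt$.
\end{theorem}

\begin{proof}
The lower bound follows from Theorem~\ref{thm:universal} and
Lemma~\ref{lem:array}, since $\log e<1.45$.

The upper bound uses the halving scheme found in~\cite{GSKR} and
in~\cite[Section~3.1]{PR}. Divide the nodes recursively into two segments of
nearly equal size. Segments with at least two nodes occur at
$\lceil\log n\rceil$ depths. Each wavelength is dedicated to one depth and
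has a light-trail on each such segment of that depth. A transmission is split
among the copies of the smallest segment containing it, and a new wavelength
is opened only when these copies are full. All transmissions assigned to a
segment cross the link between its halves, so their total height is at most
$\opt$. Hence each depth uses at most $\opt$ wavelengths.
\end{proof}

\begin{theorem}
\label{thm:ring}
On two oppositely directed rings through $n\ge3$ nodes, every on-line
algorithm has competitive ratio at least $\log n-3$, whether or not shortest
routes are prescribed. If they are prescribed, the splittable problem has a
rigid deterministic algorithm with $\alg\le(\lceil\log n\rceil+1)\cdot\opt$.
\end{theorem}

\begin{proof}
Let $S=\lfloor n/3\rfloor\ge n/5$. Repeat the proof of Lemma~\ref{lem:array}
for $s\in[1,S]$, putting each pair of consecutive marked nodes into $P_s$ in
both directions. Such nodes are at most $S$ apart, and the off-line schedule
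can use shortest routes throughout.

A light-trail with fewer than $2n/3$ links can serve these pairs only by
their shortest routes. Removing the link between $n-1$ and $0$ breaks it into
at most two light-trails of the array. By~\eqref{eq:trail} it contributes at
most $\ln2$ per link. A longer light-trail contributes at most $S-1<n/3$,
which is again at most $\ln 2$ per link. Therefore
$2nU_c\ln2\ge2c\,(n\ln S-S+1)$, and
$U_c/c\ge\log S-1/(3\ln2)>\log n-3$.

For the upper bound, treat each ring separately and fix one of its links.
Theorem~\ref{thm:array} handles the routes that avoid this link. The routes
that use it have at most $n/2$ links each, so they all lie in one path of at
most $n-1$ links. They need at most $\opt$ copies of this path.
\end{proof}

\section{Lower Bound on Meshes -- $\Omega(n^{1/4})$}
\label{sec:mesh}

On the array, a light-trail twice as long as the spacing serves a pattern
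whatever its offset. On the mesh there are many patterns of the same scale,
and a light-trail must visit many nodes to be useful to most of them.

\begin{lemma}
\label{lem:minor}
If $G$ has maximum degree $\Delta$ and contains the $q\times q$ mesh as a
minor, then
\[
U_c\ \ge\ \frac{c\,(q-1)}{\Delta\sqrt{2q}} .
\]
\end{lemma}

\begin{proof}
First let $G$ be the mesh itself. Call the nodes $v_0,\ldots,v_{q-1}$ of its
bottom row, row $0$, the \emph{terminals}. For $s=0,\ldots,q-1$, let
\[
P_s=\bigl\{\{v_i,v_j\}: i<j,\ i+j\equiv s \pmod q\bigr\}.
\]
Route the pair $\{v_i,v_j\}$ up column $i$ to row $\lfloor(j-i)/2\rfloor$,
along that row, and down column $j$. The routes with $i+j=s$ are strictly
nested and lie in columns $0,\ldots,s$. Those with $i+j=s+q$ are strictly
nested and lie in the remaining columns. So the routes are node-disjoint, and
$P_s$ is a pattern. For general $G$, choose the terminal $v_i$ in the
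connected set that is contracted to the $i$th node of the bottom row.
Node-disjoint paths in the minor give node-disjoint paths in $G$, so each
$P_s$ is again a pattern.

Every pair of terminals belongs to exactly one $P_s$. A light-trail
containing $a$ terminals therefore covers a pair in at most
$\min\{q,a^2/2\}\le a\sqrt{q/2}$ of these patterns. In a configuration with
$w$ wavelengths, each terminal lies on at most $\Delta w$ light-trails, so
the numbers $a$ sum to at most $\Delta wq$. If the configuration is
$c$-universal, summing over $s$ gives
\[
c\,\frac{q(q-1)}2=\sum_sc\,|P_s|\ \le\ \Delta wq\sqrt{q/2},
\]
which is the claimed bound.
\end{proof}

\begin{theorem}
\label{thm:meshlb}
On the $\sqrt n\times\sqrt n$ mesh, for every on-line algorithm and every
integer $c\ge1$, there is a sequence with $\opt\le c+1$ and
$\E[\alg]=\Omega(c\,n^{1/4})$. In particular, the competitive ratio is
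$\Omega(n^{1/4})$.
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:universal} and Lemma~\ref{lem:minor} with $q=\sqrt n$,
$\Delta\le4$ and $d=1$.
\end{proof}

\subsection{Remarks}

The proof of Theorem~\ref{thm:meshlb} is unchanged if light-trails, and hence
cores, may be arbitrary trees in the mesh.

Chekuri and Chuzhoy~\cite{CC} proved that, for an absolute constant $a>0$,
every graph of treewidth $\tau$ has a mesh minor of side $\Omega(\tau^a)$. By
Lemma~\ref{lem:minor}, the competitive ratio on every network is therefore
$\Omega(\tau^{a/2}/\Delta)$. For networks of bounded degree, a
polylogarithmic ratio requires polylogarithmic treewidth.

Small treewidth is not sufficient, however. The following bound should be
compared with the logarithmic ratio for lightpaths on trees~\cite{GSKR}.

\begin{theorem}
On the complete binary tree every on-line algorithm has competitive ratio at
least $n^2/16$.
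\end{theorem}

\begin{proof}
There are $(n+1)/4$ leaves on each side of the root. A single pair of leaves,
one from each side, is a pattern. The only path that covers it is the path
between the two leaves. A $c$-universal configuration thus has $c$ copies of
each of these $(n+1)^2/16$ paths. They all share the links at the root, so
$U_c\ge cn^2/16$. Now apply Theorem~\ref{thm:universal}.
\end{proof}

\section{An Algorithm for Meshes}
\label{sec:alg}

Fix an integer $L\ge1$. In this section the constants in $O(\cdot)$ depend
only on $L$. Call a sequence on a mesh \emph{$\kappa$-bounded} if, at all
times and for every $r\times r$ square of nodes, the active transmissions
with exactly one end in the square have total height at most $\kappa r$. At
most $4r$ links leave such a square. So every sequence is
$(4\cdot\opt)$-bounded, even if the off-line algorithm is elastic and may
split.

\subsection{Algorithm Overview}

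The main case is a mesh of side about $\sigma$ in which each transmission has
its ends in different quadrants. We place about $\sqrt\sigma$ light-trails on
each wavelength, so $\kappa\sqrt\sigma$ wavelengths give $\kappa\sigma$
light-trails. Each light-trail visits a given block of side $r$ with
probability about $\sqrt{r/\sigma}$. Two distant blocks of side $r$ are then
joined by about $\kappa r$ light-trails, which matches the traffic that can
leave such a block. There are three steps.
\begin{enumerate}
\item \emph{Assign transmissions.} We show that capacity estimates of this
kind suffice for on-line assignment, provided the visits are determined by
sufficiently independent bits.
\item \emph{Construct light-trails.} We turn such bits into link-disjoint
simple paths. Every outcome of the bits is used on some wavelength, so the
algorithm is deterministic.
\item \emph{Merge schedules.} We reduce the general problem to the main case.
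\end{enumerate}

\subsection{Assign Transmissions}

Let $\Omega$ be a finite set of light-trails, $I$ a finite set of
\emph{labels}, and $D$ a positive integer. Each $\omega\in\Omega$ has a bit
$\xi_i(\omega)$ for each $i\in I$. Assume that, for uniformly random
$\omega$, any $3D$ or fewer of these bits are independent, and that $\xi_i$
has mean $\mu_i\in(0,1)$. For $y\subseteq I$, let $\Omega_y$ be the set of
light-trails whose bits are $1$ for all labels in $y$.

Each transmission has a \emph{label set} $x$, taken from a known family of
$D$-element subsets of $I$. Let $\mathcal Y$ consist of all subsets of
members of this family. Let $b(y)$ be the total height of the active
transmissions whose label set contains $y$.

\begin{lemma}
\label{lem:assign}
There is a constant $\delta=\delta(D)>0$ with the following property. Suppose
that
\begin{enumerate}
\item[(i)] either all heights are at most $1/2$, or all exceed $1/2$;
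\item[(ii)] the ends of each transmission with label set $x$ are covered by
at least half of the light-trails in $\Omega_x$;
\item[(iii)] at all times, $b(y)+1\le\delta|\Omega_y|$ for all
$y\in\mathcal Y$.
\end{enumerate}
Then a deterministic on-line algorithm can assign all transmissions to
$\Omega$ without splitting.
\end{lemma}

\begin{proof}
Let $\theta_D=1/16$, let $\theta_j=\theta_{j+1}^2/4^{D+2}$ for $0\le j<D$,
and put $\delta=\theta_0$. Let $f(\omega)\in[0,1]$ be the current load of
$\omega$, and let $a(y)$ be the average of $f$ over $\Omega_y$. Call
$y\in\mathcal Y$ \emph{hot} if $a(y)\ge\theta_{|y|}$.

When a transmission with label set $x$ arrives, call a light-trail
\emph{reserved} if it lies in $\Omega_y$ for some hot $y\not\subseteq x$. The
algorithm picks any light-trail of $\Omega_x$ that covers the ends, has load
at most $1/2$, and is not reserved. By (i) the transmission fits, because in
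the second case of (i) such a light-trail is empty.

We first show that, as long as this rule has been followed,
\begin{equation}
\label{eq:inv}
a(y)\le2\theta_{|y|}\qquad\text{for all }y\in\mathcal Y.
\end{equation}
A transmission whose label set does not contain $y$ is placed in $\Omega_y$
only when $y$ is not hot. Such transmissions therefore never contribute more
than $\theta_{|y|}|\Omega_y|+1$ to the total load of $\Omega_y$. By (iii) the
others contribute at most $\delta|\Omega_y|-1$. Since
$\delta\le\theta_{|y|}$, this gives~\eqref{eq:inv}.

It remains to show that the rule can always be followed. By~\eqref{eq:inv},
the fraction of $\Omega_x$ with load above $1/2$ is at most $2a(x)\le1/4$. In
view of (ii), it is enough to show that at most $1/8$ of $\Omega_x$ is
reserved.

Fix a proper subset $z$ of $x$, and let $j=|z|$. We bound the part of
$\Omega_x$ reserved by hot sets $y\not\subseteq x$ with $y\cap x=z$. We use
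the standard biased Fourier basis~\cite{OD}. For $s\subseteq I\setminus x$
with $|s|\le D$, put
\[
\chi_s=\prod_{i\in s}\frac{\xi_i-\mu_i}{\sqrt{\mu_i(1-\mu_i)}},\qquad
\hat f(s)=\E_{\Omega_z}[f\chi_s],
\]
and let $F(\omega)=\sum_s\hat f(s)^2\chi_s(\omega)^2$, the sum being over all
such $s$. By $3D$-wise independence, the functions $\chi_s$ are orthonormal
under the uniform distribution on $\Omega_z$, and also under that on
$\Omega_x$. Bessel's inequality and~\eqref{eq:inv} give
\begin{equation}
\label{eq:bessel}
\E_{\Omega_x}[F]=\sum_s\hat f(s)^2\le\E_{\Omega_z}[f^2]\le a(z)\le2\theta_j .
\end{equation}

Suppose $\omega\in\Omega_x$ is reserved by one of the sets $y$ under
consideration. For $i\in y\setminus z$ we have $\xi_i(\omega)=1$, and so
$\xi_i/\mu_i=1+\chi_{\{i\}}(\omega)\,\chi_{\{i\}}$ as functions on $\Omega$.
Hence
\[
a(y)=\E_{\Omega_z}\Bigl[f\prod_{i\in y\setminus z}\frac{\xi_i}{\mu_i}\Bigr]
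=\sum_{s\subseteq y\setminus z}\hat f(s)\chi_s(\omega).
\]
Since $y$ is hot and $|y|>j$, the Cauchy--Schwarz inequality gives
$\theta_{j+1}^2\le a(y)^2\le2^DF(\omega)$. By~\eqref{eq:bessel} and Markov's
inequality, the fraction of $\Omega_x$ on which $F$ is this large is at most
$2^{D+1}\theta_j/\theta_{j+1}^2=2^{-D-3}$. Every $y\in\mathcal Y$ with
$y\not\subseteq x$ meets $x$ in a proper subset, because $|y|\le D=|x|$.
Summing over the fewer than $2^D$ choices of $z$ gives the bound $1/8$.
\end{proof}

\subsection{Construct Light-trails}

Consider a mesh of side $2\sigma$, where $\sigma$ is a power of $2$, and
transmissions whose ends lie in different quadrants. Group the nodes into
$2\times2$ \emph{cells}, which form a $\sigma\times\sigma$ grid. In this
subsection rows, columns and coordinates refer to this grid.

Let $M$ be the least power of $2$ with $M\ge L+4$. The \emph{class} of a
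transmission records whether its height exceeds $1/2$, and the four
coordinates of its end cells modulo $M$. Each of the $2M^4$ classes gets its
own wavelengths, so we fix one class. Choose distinct residues
$\rho_0,\ldots,\rho_{L-1}\in\{0,\ldots,M-1\}$ that differ from the four
residues of the class.

For now assume $\sigma\ge(2M)^{2^L}$. Let $r_0=\sigma$, and let $r_{j+1}$ be
the least power of $2$ that is at least $\sqrt{r_j}$. Then
$\log r_j=\lceil2^{-j}\log\sigma\rceil$ and $r_0>r_1>\cdots>r_L\ge2M$. Put
\[
t_j=r_{j+1}/M\quad(0\le j<L),\qquad t_L=1 .
\]
These are strictly decreasing powers of $2$, and
\begin{equation}
\label{eq:par}
t_j^2\ge\frac{r_j}{M^2r_L}\quad(0\le j\le L),\qquad
t_0r_L=O\bigl(\sigma^{1/2+2^{-L}}\bigr).
\end{equation}

For $0\le j\le L$, the \emph{blocks of level $j$} are the aligned
$r_j\times r_j$ squares of cells. They form a tree under inclusion. A block
$Q$ of level $j$ has $t_j$ \emph{lattices} $\Lambda(Q,a)$, for $0\le a<t_j$.
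For $j<L$, the lattice $\Lambda(Q,a)$ consists of the rows and columns of $Q$
whose coordinate is $aM+\rho_j$ modulo $r_{j+1}$. For $j=L$, the single
lattice consists of the rows and columns of $Q$ whose coordinate modulo $M$
is not among $\rho_0,\ldots,\rho_{L-1}$. We regard a lattice as a graph on
cells, by joining consecutive cells in each of its rows and columns. Three
properties follow from the definition.
\begin{enumerate}
\item[(a)] A cell lies on a row of at most one lattice, and on a column of at
most one lattice. Indeed, the coordinate modulo $M$ determines the level, and
then the cell determines $Q$ and $a$.
\item[(b)] Each lattice is connected. Each lattice of $Q$ meets each lattice
of each child of $Q$, since one of its rows crosses the child.
\item[(c)] Each end cell of a transmission of the class lies on both a row
and a column of the lattice of its level $L$ block.
\end{enumerate}

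We now configure one wavelength. It will have one light-trail for each
\emph{color} $\gamma\in\{0,\ldots,t_0-1\}$. For each color $\gamma$ and each
block $Q$ of level $j\ge1$, take a random bit $\xi(\gamma,Q)$ with mean
$p_j$, where
\[
p_1=\frac{t_1}{4Mt_0},\qquad p_j=\frac{t_j}{t_{j-1}}\quad(2\le j\le L),
\qquad\text{so that}\quad p_1\cdots p_j=\frac{t_j}{4Mt_0}.
\]
We take these bits to be $6L$-wise independent, on a uniform sample space of
size $N=\sigma^{O(1)}$. The usual construction~\cite{Joffe} does this.
Evaluate a random polynomial of degree less than $6L$ at distinct points of a
field whose size is a suitable power of $2$, and test whether each value lies
in a fixed subset of density $p_j$. Such subsets exist because each $p_j$ is
a power of $1/2$ and is at least $1/(4M\sigma)$.

Color $\gamma$ \emph{reaches} a block if its bits are $1$ for that block and
for all its ancestors of level at least $1$. Every color \emph{holds} the
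block of level $0$. Color $\gamma$ holds a block $Q$ of level $j\ge1$ if it
holds the parent of $Q$, it reaches $Q$, and no other color congruent to
$\gamma$ modulo $t_j$ reaches $Q$. When $\gamma$ holds a block $Q$ of level
$j$, it receives the lattice $\Lambda(Q,\gamma\bmod t_j)$. Thus no lattice is
given to two colors.

Say that $\gamma$ owns a cell \emph{horizontally} if the cell lies on a row
of one of its lattices, and \emph{vertically} if it lies on a column of one.
A cell owned in both ways is \emph{private} to $\gamma$.

\begin{lemma}
\label{lem:paths}
For every outcome of the bits there are link-disjoint simple paths in the
mesh, one for each color, such that the path of $\gamma$ contains all nodes
of the cells private to $\gamma$.
\end{lemma}

\begin{proof}
By (b), the union of the lattices of $\gamma$ is connected. It contains a
private cell, at any crossing of its level $0$ lattice. Take a spanning tree
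of the union, and repeatedly delete leaves that are not private. At a cell
that is not private, all edges of the union have the same direction. So the
remaining tree passes straight through each of its non-private cells.

We now walk around this tree, as in spanning tree coverage~\cite{GR}. Start
with the $4$-cycle inside each cell of the tree. For each tree edge, remove
the two facing sides of its cells and insert the two links that join these
cells. Each step merges two cycles, so we end with one simple cycle through
all nodes of these cells.

Consider a horizontal link of the cycle. If it joins two cells, it comes from
a horizontal tree edge, and $\gamma$ owns both cells horizontally. Otherwise
it is the top or bottom side of a cell. Then $\gamma$ owns that cell
horizontally, since a cell owned only vertically has lost both these sides.
By (a), each cell has at most one horizontal owner. So no two colors use the
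same horizontal link, and the same holds for vertical links. Deleting one
link from each cycle gives the paths.
\end{proof}

Let $w$ be a multiple of $N$. For each point of the sample space, configure
$w/N$ wavelengths as in Lemma~\ref{lem:paths}. Let $\Omega$ be the resulting
set of $wt_0$ light-trails. The labels are the blocks of levels $1$ to $L$. A
light-trail of color $\gamma$ has the bits $\xi_Q=\xi(\gamma,Q)$ of its
wavelength. The label set of a transmission consists of the blocks of levels
$1$ to $L$ that contain one of its ends. Each such block lies within a
quadrant, so a label set has exactly $D=2L$ elements. For each color the bits
are $3D$-wise independent, and their means do not depend on the color. Hence
they are $3D$-wise independent on $\Omega$.

\begin{lemma}
\label{lem:cover}
The ends of a transmission with label set $x$ are covered by at least half of
the light-trails in $\Omega_x$.
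\end{lemma}

\begin{proof}
Fix $\gamma$, and condition on $\xi(\gamma,Q)=1$ for all $Q\in x$. Then
$\gamma$ reaches every block of $x$. It holds them all unless some $Q\in x$,
of level $j$ say, is reached by another color congruent to $\gamma$ modulo
$t_j$. For a given $Q$ there are fewer than $t_0/t_j$ such colors. By
$3L$-wise independence, each reaches $Q$ with conditional probability
$t_j/(4Mt_0)$. So $\gamma$ fails to hold all of $x$ with probability at most
$2L/(4M)\le1/2$. If it holds all of $x$, then by (c) both end cells are
private to $\gamma$, and Lemma~\ref{lem:paths} applies.
\end{proof}

\begin{lemma}
\label{lem:square}
Let $\sigma$ be any power of $2$, and let $\kappa\ge1$ be known. On a mesh of
side $2\sigma$, any $\kappa$-bounded sequence whose transmissions have their
ends in different quadrants can be scheduled on-line, without splitting, on a
fixed configuration with $O(\kappa\,\sigma^{1/2+2^{-L}})+\sigma^{O(1)}$
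wavelengths.
\end{lemma}

\begin{proof}
Each quadrant has $\sigma$ nodes on a side, and each transmission has exactly
one end in two of them. So the total active height is at most
$2\kappa\sigma$. If $\sigma<(2M)^{2^L}$, give each class
$\lfloor4\kappa\sigma\rfloor+1=O(\kappa)$ copies of a Hamiltonian path. One
of these always has load at most $1/2$, and it can take the next transmission
of the class.

Otherwise, use the above configuration for each class and apply
Lemma~\ref{lem:assign}. Condition (i) holds by the definition of a class, and
(ii) is Lemma~\ref{lem:cover}. To check (iii), let $y\in\mathcal Y$, and let
$j$ be the largest level of a block in $y$, with $j=0$ if $y$ is empty. Then
\[
b(y)+1\le2\kappa r_j+1\le3\kappa r_j .
\]
For $j=0$ this follows from the bound on the total height. For $j\ge1$, fix a
block of level $j$ in $y$. It has $2r_j$ nodes on a side, and each
transmission counted in $b(y)$ has exactly one end in it.

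On the other hand, $y$ has at most two blocks of each level $1,\ldots,j$.
By~\eqref{eq:par},
\[
|\Omega_y|\ \ge\ wt_0\Bigl(\frac{t_j}{4Mt_0}\Bigr)^2
\ \ge\ \frac{w\,r_j}{16M^4t_0r_L}.
\]
So (iii) holds if $w\ge48M^4\kappa t_0r_L/\delta$. By~\eqref{eq:par}, the
least such multiple of $N$ is $O(\kappa\,\sigma^{1/2+2^{-L}})+N$.
\end{proof}

\subsection{Merge Schedules}

\begin{theorem}
\label{thm:meshub}
For every fixed $\varepsilon>0$ there is a rigid deterministic on-line
algorithm for the $\sqrt n\times\sqrt n$ mesh that does not split
transmissions and satisfies
\[
\alg\le O(n^{1/4+\varepsilon})\cdot\opt+n^{O(1)} .
\]
The constants in both terms depend only on $\varepsilon$.
\end{theorem}

\begin{proof}
Let $k=\sqrt n$, and choose $L\ge1$ with $2^{-L}\le2\varepsilon$. Suppose
first that $k$ is a power of $2$ and that the sequence is $\kappa$-bounded
for a known $\kappa\ge1$. Send each transmission to the smallest aligned
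square, with side a power of $2$, that contains both its ends. The ends lie
in different quadrants of this square, so Lemma~\ref{lem:square} applies
there. Squares of the same side are disjoint and can share wavelengths.
Summing over the sides gives $O(\kappa\,n^{1/4+\varepsilon})+n^{O(1)}$
wavelengths. This is $O(\kappa\,n^{1/4+\varepsilon})$ whenever
$\kappa\ge\kappa_0$, for a suitable $\kappa_0=n^{O(1)}$.

If no bound is known, start with $\kappa=\kappa_0$. Whenever an arrival
violates $\kappa$-boundedness, double $\kappa$. Serve this and later arrivals
by a new copy of the algorithm on new wavelengths. If the whole sequence is
$\kappa^*$-bounded, the values of $\kappa$ used sum to at most
$4\kappa^*+\kappa_0$. Taking $\kappa^*=4\cdot\opt$ proves the theorem when
$k$ is a power of $2$.

For general $k$, let $k'$ be the power of $2$ with $k/2<k'\le k$. Divide the
rows of the mesh into at most four bands of at most $k'/2$ consecutive rows.
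Extend each choice of one or two bands to a set of $k'$ rows forming at most
two intervals. Do the same for the columns. This gives at most $4^4$
subnetworks, each containing a subdivided $k'\times k'$ mesh whose nodes are
the crossings of the chosen rows and columns. Every transmission has both
ends among the crossings of one subnetwork, and we send it there. At most
$8r$ links of the original mesh leave an $r\times r$ square of crossings. So
each subnetwork receives an $(8\cdot\opt)$-bounded sequence. We run the above
algorithm in each, on separate wavelengths.
\end{proof}

\section{Conclusions and Future Work}

When transmissions can be small and cannot be moved, an on-line scheduler
must pay for a universal configuration, however freely it may reshape its
light-trails. For splittable transmissions this fixes the competitive ratio
at $\log n\pm O(1)$ on arrays, and on rings with prescribed shortest routes.
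On the mesh, Theorems~\ref{thm:meshlb} and~\ref{thm:meshub} show that the
optimal ratio, with an additive term allowed, is $n^{1/4+o(1)}$. This holds
with or without splitting, randomization and elasticity.

We do not know whether the factor $n^\varepsilon$ or the additive term in
Theorem~\ref{thm:meshub} can be removed. Without the additive term, the ratio
on the mesh could be larger. We have also not determined the leading constant
for non-splittable transmissions on the array, or for rings on which the
scheduler chooses the direction of each transmission.

\end{document}
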